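# Cold-Start Sampling in Elliptic PDEs: Consistent Posteriors and Exponential Hitting Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian procedures based on Gaussian priors consistently recover the diffusivity in an elliptic partial differential equation from noisy values of the solution. In practice, the posterior is computed by a Markov chain started at the prior mean or at a prior draw. We show that in two dimensions such a chain can fail although the posterior is consistent. On every smooth planar domain, for an $L^1$-open and dense set of positive sources, there is a smooth ground truth from which the cold-started preconditioned Crank–Nicolson algorithm keeps a fixed distance for exponentially many iterations. The design is uniform, and the priors and link functions are those of the consistency theory. Tempering the likelihood, by annealing or by sequential Monte Carlo, does not restore a polynomial running time. The cause is a topological barrier in the least-squares functional, whose height can be any prescribed multiple of the misfit at the starting point.

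## 1. Introduction

The coefficients of a partial differential equation (PDE) usually have to be inferred from measurements of its solutions. The benchmark example is the steady-state diffusion, or Darcy, equation on a bounded smooth domain $\mathcal O\subset\mathbb R^2$,
$$
\nabla\cdot(f\nabla u)=s\ \text{ on }\mathcal O,\qquad u=0\ \text{ on }\partial\mathcal O. \tag{1}
$$
The source $s$ is known and the diffusivity $f$ is not. Writing $G(f)=G_s(f)$ for the solution, one observes
$$
Y_i=G(f_0)(X_i)+\sigma Z_i,\qquad i=1,\dots,n, \tag{2}
$$
where the $X_i$ are uniform on $\mathcal O$, the $Z_i$ are standard normal, and all are independent.

The Bayesian approach to this problem [1] has a well-developed statistical theory: posteriors based on rescaled Gaussian priors contract around $f_0$ at algebraic rates [2,3]. Giordano [4] extended the theory to series priors in the Dirichlet–Laplacian eigenbasis. He implemented the method on a planar domain with the preconditioned Crank–Nicolson (pCN) algorithm [5], using the *cold start* $f\equiv1$. In his simulations the chain reaches the likelihood level of the truth within a few thousand steps. To connect the theory with the implementation, one needs to know whether this must happen. The spectral gap of Hairer, Stuart and Vollmer [6], invoked in [4], is uniform in the discretisation dimension but gives no polynomial control in $n$.

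Two lines of work address the dependence on $n$. Following Nickl and Wang [7], polynomial-time guarantees have been proved for chains initialised near the truth; see [3, Chapter 5] for the Darcy problem, and also [8]. Wang [9] recently constructed such an initialiser for (2). In the other direction, Bandeira, Maillard, Nickl and Wang [10] proved exponential hitting times for pCN in nonlinear regression. Their forward maps are built for the purpose and do not come from a PDE. Their ground truth is the prior mean, and the starting point is chosen adversarially. Numerical studies of elliptic problems with finitely many unknowns have reported both the presence [11] and the absence [12] of spurious local minima. To our knowledge, it has remained open whether the usual cold start can fail for the consistent posteriors of the Darcy problem.

We prove that it can. Section 2 gives hitting-time lower bounds for pCN and for tempered samplers (Theorem 1), and applies them to both families of priors in [4]. With the step sizes used there, the bound is $e^{cn}$. Section 3 states the underlying result on the least-squares functional (Theorem 4), which involves neither a prior nor an algorithm. It also shows that, for every positive source, the spectral gap of pCN is exponentially small at some smooth truth (Theorem 5). The proofs are in the appendices.

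## 2. Materials and Methods

### 2.1. Likelihood, Prior and Posterior

Fix a lower bound $\kappa=f_{\min}\in(0,1)$ for the diffusivity, and put
$$
\mathcal S=\{s\in C^\infty(\overline{\mathcal O}):\min s>0\},\qquad
\mathcal F=\{f\in 1+C_c^\infty(\mathcal O):f>\kappa\}.
$$
As in [2,4], write $f=\Phi\circ F$ for a *regular link function* $\Phi$. This is a smooth bijection $\mathbb R\to(\kappa,\infty)$ with $\Phi'>0$, bounded derivatives and $\Phi(0)=1$. The log-likelihood is
$$
l_n(f)=-\frac1{2\sigma^2}\sum_{i=1}^n\,[Y_i-G(f)(X_i)]^2 .
$$
Let $W_n$ be centred Gaussian elements of $C(\overline{\mathcal O})$, and let $\alpha>0$. We use the rescaled priors of [2,4]:
$$
\Pi_n=\text{law of }W_n/\sqrt{N_n},\qquad N_n=n^{1/(\alpha+2)},\qquad \sup_nE\|W_n\|_\infty<\infty. \tag{3}
$$
The posterior is proportional to $e^{l_n(\Phi\circ F)}\Pi_n(dF)$.

The *pCN chain* $(\vartheta_k)$ with step size $\delta\in(0,1/2]$ proposes
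$$
\vartheta'=\sqrt{1-2\delta}\,\vartheta_k+\sqrt{2\delta}\,\xi,\qquad \xi\sim\Pi_n,
$$
and accepts with probability $1\wedge e^{l_n(\Phi\circ\vartheta')-l_n(\Phi\circ\vartheta_k)}$. It is reversible for the posterior.

A standard remedy for multimodality is to introduce the likelihood gradually [13,14]. Take inverse temperatures $0=\beta_0\le\dots\le\beta_H\le1$ and step sizes $1/2\ge\delta_1\ge\dots\ge\delta_H>0$. These may depend on the data but are fixed before the run. The *tempered sampler* starts from $M$ independent prior draws, and at stage $k=1,\dots,H$ does the following.

1. It weights the particles by $e^{(\beta_k-\beta_{k-1})l_n}$ and resamples $M$ of them. The expected number of copies of each particle is $M$ times its normalised weight.
2. It moves each particle by one pCN step, with step size $\delta_k$ and log-likelihood $\beta_kl_n$.

Repeating a value of $\beta$ allows several moves per temperature. The case $M=1$ is annealed pCN.

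### 2.2. Hitting Times

Below, $\Pr$ refers to the randomness of the algorithm, given the data.

**Theorem 1.** *There is a set $\mathcal S_*\subset\mathcal S$, open and dense for the $L^1$-norm, such that for each $s\in\mathcal S_*$ there are $f_0\in\mathcal F$ and $\rho>0$ with the following property. For every regular link function, every $\sigma>0$ and all priors satisfying (3), there is $c>0$ such that the statements below hold for all large $n$, almost surely under (2).*

*(i) Run pCN with step size $\delta_n\in(0,1/2]$, from $\vartheta_0\sim\Pi_n$ or from $\vartheta_0=0$. In the second case, assume that $\Pi_n$ is supported on a space of dimension $J_n$, with $J_n\log(1/\delta_n)=o(n)$. Then*
$$
\Pr\Big(\|\Phi\circ\vartheta_k-f_0\|_{L^2}\ge\rho\ \text{ for all }k\le e^{c\min\{n,\,N_n/\delta_n\}}\Big)\ge1-e^{-cN_n}.
$$

*(ii) For every tempered sampler, the probability that some particle $\vartheta$, at some stage, satisfies $\|\Phi\circ\vartheta-f_0\|_{L^2}<\rho$ is at most $MHe^{-cN_n}$.*

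The source, the truth and $\rho$ do not depend on $n$, on the prior or on the tuning. The step sizes reported in [4] equal $1/(4n)$, and for these (i) gives $e^{cn}$ iterations. For larger steps, and for tempered samplers, the cost is still at least $\exp(cn^{1/(\alpha+2)})$.

### 2.3. Examples of Gaussian Priors

Let $\alpha\ge4$ be an integer. Let $\chi\in C_c^\infty(\mathcal O)$ equal one on a compact set $K$ containing the support of $F_0=\Phi^{-1}\circ f_0$.

**Example 2 (Dirichlet–Laplacian eigenbasis).** With $(\lambda_j,e_j)$ the Dirichlet eigenpairs and $g_j$ independent standard normal variables, take
$$
W_n=\chi\sum_{j\le J_n}\lambda_j^{-\alpha/2}g_je_j,\qquad J_n\simeq N_n .
$$
By Sobolev embedding and Weyl's law, $E\|W_n\|_\infty^2\lesssim\sum_j\lambda_j^{2-\alpha}<\infty$. Theorem 1 therefore applies. The start $\vartheta_0=0$ is allowed for all $\delta_n\ge e^{-\sqrt n}$.

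**Example 3 (Matérn covariance kernel).** Take $W_n=\chi W$, where $W$ is a Matérn process with reproducing kernel Hilbert space (RKHS) $H^\alpha(\mathcal O)$. Then (3) holds, and Theorem 1 applies to samplers started from the prior. After piecewise linear interpolation on $o(n/\log n)$ nodes, it also applies to $\vartheta_0=0$ with any polynomially small step size.

For both priors (the second before interpolation), the posterior is consistent. Indeed, for convex $\mathcal O$ and $s\in\mathcal S$, Theorem 1 and Examples 2 and 3 of [4] give $C,\gamma>0$ such that
$$
\Pi_n\big(\|f-f_0\|_{L^2}>Cn^{-\gamma}\,\big|\,\text{data}\big)\to0\quad\text{in probability}.
$$
Thus the samplers in Theorem 1 never visit a ball that carries almost all the posterior mass.

We also record that in both examples
$$
\Pi_n(\|F-F_*\|_\infty\le\varepsilon)\ge e^{-o(n)}\quad\text{for all }\varepsilon>0\text{ and all smooth }F_*\text{ supported in }K. \tag{4}
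$$
Such an $F_*$ is a uniform limit of functions with bounded norm in the RKHS of $W_n$, namely $\chi$ times its truncated expansion, or $F_*$ itself. The Cameron–Martin inequality [15, Corollary 2.6.18] then gives the lower bound $e^{-O(N_n)}$.

## 3. Results

### 3.1. Results for the Least-Squares Functional

Give $\mathcal A=\{f\in L^\infty(\mathcal O):f\ge\kappa\}$ the $L^\infty$-topology, and define the misfit
$$
D(f)=\|G_s(f)-G_s(f_0)\|_{L^2},\qquad f\in\mathcal A .
$$
For $Q\ge1$, say that $(s,f_1,f_0)$ has a *$Q$-barrier* if there is $\eta>QD(f_1)$ such that $D$ is bounded away from zero on
$$
\mathcal T=\text{the connected component of }\{f\in\mathcal A:D(f)<\eta\}\text{ that contains }f_1 .
$$
Every continuous path from $f_1$ to $f_0$ must then multiply the initial misfit by more than $Q$, however rough or large the coefficients along it are.

**Theorem 4.** *Let $Q\ge1$.*

*(a) The set of $s\in\mathcal S$ such that $(s,1,f_0)$ has a $Q$-barrier for some $f_0\in\mathcal F$ is open and dense in $\mathcal S$ for the $L^1$-norm.*

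*(b) For every $s\in\mathcal S$ there are $f_0,f_1\in\mathcal F$ such that $(s,f_1,f_0)$ has a $Q$-barrier.*

*In both cases the barrier persists under small $L^\infty$-perturbations of $f_0$.*

This obstruction cannot be found by looking for stationary points in $\mathcal F$. Let $u=G_s(f)$, and let $y\in H_0^1$ solve $\nabla\cdot(f\nabla y)=u-G_s(f_0)$. The derivative of $D^2/2$ in the direction $g$ is $\int g\,\nabla u\cdot\nabla y$. If it vanishes for all $g\in C_c^\infty(\mathcal O)$, then testing (1) with $y^2$ gives $\int sy^2=0$, and so $D(f)=0$.

Here is an informal account of the proof. Because $f\ge\kappa$, the integral of $|\nabla u|$ over a level curve is bounded by a multiple of the total mass $B$ of the source. Two things follow.

- Rewiring two neighbouring ridges of $u$ inside a unit region can be done in a strip of width $1/B$. The squared $L^2$-cost is of order $1/B$.
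- A continuous deformation with the same outcome must sweep a level curve across a large region. If the region has diameter $R$ and height $a$, the cost is of order $a^3R^2/B$.

The cold-start solution $G_s(1)$ is subharmonic, which limits how high a large region attached to a small ridge can be. In a sector of opening greater than $3\pi/2$, however, a positive harmonic function can decay more slowly than $R^{-2/3}$. The ratio $a^3R^2$ of the two costs is then unbounded.

### 3.2. Results with an Arbitrary Source

**Theorem 5.** *For every $s\in\mathcal S$ there are $f_0\in\mathcal F$ and a compact set $K\subset\mathcal O$ containing the support of $f_0-1$, with the following property. Suppose that the priors satisfy (3) and (4), and that $\delta_n=O(N_n/n)$. Then for some $c>0$, almost surely for all large $n$, the $L^2$-spectral gap of pCN is at most $e^{-cn}$.*

This covers $s\equiv1$ and the source used in the simulations of [4].

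## 4. Discussion

In the standard elliptic model, posterior consistency does not imply that the standard cold-started samplers find the truth in polynomial time. The result concerns these algorithms and not the posterior itself, which can be computed in polynomial time under further smoothness assumptions by using the initialiser of [9]. It shows that the need for initialisation in [3,9] is not an artefact of the proofs.

There are several limitations. The truths we construct have fine laminated structure, and $c$ and $\rho$ are very small, so there is no conflict with the simulations in [4]. We bound the distance of every iterate from $f_0$. It follows that either the average of the sampled diffusivities is inconsistent or their spread does not shrink, but we do not determine which. For a prescribed source such as $s\equiv1$, we obtain Theorem 5 but not failure from $\vartheta_0=0$. Part (ii) of Theorem 1 keeps the prior fixed and does not cover schedules adapted during the run. Finally, the proof uses both planarity and $\kappa>0$, and so says nothing about higher dimensions or the exponential link.

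## Appendix A. Proof of Theorem 4

The use of level-set topology in planar coefficient identification goes back to Alessandrini [16]. Step II rests on the approximation of matrix coefficients by scalar ones [17,18], which Kohn and Vogelius [19] used to relax inverse conductivity problems. The selection of good circles in Step IV is a variant of the Courant–Lebesgue argument.

### Step I: estimates without an upper bound on $f$

For $f\in\mathcal A$ and $s\in H^{-1}$, let $G_s(f)\in H_0^1$ be the weak solution. If $s$ is bounded, it is continuous by the De Giorgi–Nash theorem. The energy estimate gives
$$
\|G_s(f)-G_s(f')\|_{L^2}\lesssim\|(f-f')\nabla G_s(f')\|_{L^2}\lesssim\|s\|_{H^{-1}}\|f-f'\|_\infty. \tag{5}
$$
Let $u_t$ be the truncation of $u=G_s(f)$ at $\pm t$. Testing with $u_t$ gives $\kappa\|\nabla u_t\|_{L^2}^2\le t\|s\|_{L^1}$. The embedding $H_0^1\subset L^8$ then gives $|\{|u|>t\}|\lesssim(\|s\|_{L^1}/t)^4$. Hence
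$$
\sup_{f\in\mathcal A}\|G_s(f)\|_{L^2}\lesssim\|s\|_{L^1}. \tag{6}
$$

By (5), (6) and linearity in $s$, a small change of $s$ in $L^1$, or of $f_0$ in $L^\infty$, changes $D$ by a small amount uniformly on $\mathcal A$. If we lower $\eta$ by that amount, the new component is contained in the old one. This proves the openness and persistence claims.

Now let $s\ge0$ be bounded, and let $v$ be a solution with constant boundary value $v_\partial$. The *maximum principle* says that no component of $\{v>t\}$ is relatively compact in the domain. If $t_1<t_2<v_\partial$ and $E$ is a union of components of $\{v<t_2\}$, testing with $\min\{t_2-t_1,t_2-v\}1_E$ gives
$$
\kappa\int_{E\cap\{v>t_1\}}|\nabla v|^2\le(t_2-t_1)\int_Es. \tag{7}
$$

### Step II: approximating a given function by solutions

Put $\kappa'=(1+\kappa)/2$.

**Lemma 6.** *Let $u\in H_0^1(\mathcal O)$, and let $s=\nabla\cdot j$ with $j\in L^2(\mathcal O;\mathbb R^2)$. Suppose that*
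$$
\int(j-\kappa'\nabla u)\cdot\nabla\phi\ge0\quad\text{whenever }\phi\in H_0^1\text{ and }\nabla\phi\in[0,\infty)\nabla u\text{ a.e.} \tag{8}
$$
*Then $u$ belongs to the $L^2$-closure of $G_s(\mathcal F)$.*

*Proof.* Consider the convex cone of fields $\tau\in L^2$ with $\tau\cdot\nabla u\ge0$. A function $\phi\in H_0^1$ satisfies $\int\tau\cdot\nabla\phi\ge0$ for all such $\tau$ exactly when $\nabla\phi\in[0,\infty)\nabla u$ a.e. By (8) and the Hahn–Banach theorem, for each $\varepsilon>0$ the cone contains a field with
$$
\|s-\nabla\cdot(\kappa'\nabla u+\tau)\|_{H^{-1}}<\varepsilon .
$$
By truncation we may take $\tau$ bounded. Define
$$
A=\kappa'I+\frac{\tau\otimes\tau}{\tau\cdot\nabla u+\varepsilon^2},\qquad
e=\kappa'\nabla u+\tau-A\nabla u=\frac{\varepsilon^2\tau}{\tau\cdot\nabla u+\varepsilon^2}.
$$
The matrix $A$ is bounded and symmetric, with $A\ge\kappa'I$ and $A^{-1}e\cdot e\le\varepsilon^2$. Let $u_A\in H_0^1$ solve $\nabla\cdot(A\nabla u_A)=s$. Testing the equation for $u_A-u$ with $u_A-u$ gives $\|A^{1/2}\nabla(u_A-u)\|_{L^2}\lesssim\varepsilon$. It therefore suffices to approximate $u_A$.

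Solutions converge in $H_0^1$ when uniformly elliptic coefficients converge boundedly a.e. So we may assume that $A$ is constant on each cell of a finite grid, with eigenvalues $\kappa'\le\mu_1\le\mu_2$. On each cell, choose a periodic function $\varphi\ge(\kappa+\kappa')/2$ with harmonic mean $\mu_1$ and arithmetic mean $\mu_2$. To do so, mix the values $(\kappa+\kappa')/2$ and $t\ge\mu_1$ in the proportions that give harmonic mean $\mu_1$. The arithmetic mean then runs continuously from $\mu_1$ to $\infty$ as $t$ increases.

Put $f_m(x)=\varphi(m\,\nu\cdot x)$ on the cell, where $\nu$ is a unit eigenvector for $\mu_1$. Such a laminate H-converges to the matrix that acts as the harmonic mean across the layers and as the arithmetic mean along them, and H-convergence is local [18]. Thus $G_s(f_m)\to u_A$ weakly in $H_0^1$, and hence in $L^2$. Finally, each $f_m$ is a bounded a.e. limit of elements of $\mathcal F$. ∎

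### Step III: two profiles

We use the coordinate $z=re^{i\theta}$ and write $\mathbb D(z,r)$ for open discs. There are two parameters: $R\ge2$, and $\ell$, which is always taken sufficiently large once $R$ is fixed.

Let $\psi_1(\theta)=\cos(20\theta)1_{\{|\theta|\le\pi/40\}}$ and $\psi_2(\theta)=\psi_1(\theta-\pi/10)$. Define two *ridges*
$$
V_1=r^{20}\psi_1(\theta),\qquad V_2=A(r)\psi_2(\theta),\qquad A(r)=3\,(r^{20}-10^{40}r^{-20})_+ .
$$
Let $h(z)=\operatorname{Re}(1-z)^{-3/5}$ on the sector $|\arg(1-z)|<5\pi/6$, and $h=0$ elsewhere. Fix $c_0\in(0,1)$ so small that $V_1>1/2$ on the closed disc $|z-1|\le(2c_0)^{5/3}$. Outside this disc, $c_0h<1/2$. Put
$$
a=\frac{c_0}{20}R^{-3/5},\quad L=300R,\quad\lambda=L^{20},\quad B=\lambda\ell,\quad z_\ell=200R-\ell,
$$
$$
V_3=\min\{1/2,(c_0h-a)_+\},\qquad V_4=\frac\lambda\ell\big(|z-z_\ell|^2-\ell^2\big)_+ .
$$
Write $\Sigma=\mathbb D(z_\ell,\ell)$, which contains $\mathbb D(0,200R)$, and $\Omega=\mathbb D(z_\ell,2\ell)$. The first profile is
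$$
V=\max\{V_1,V_2,V_3,V_4\}\ \text{ for }r\le L,\qquad V=V_4\ \text{ for }r>L .
$$
It vanishes on most of $\Sigma$. Two narrow ridges enter from the right, and the first ends in the wide, low *shelf* $V_3$.

The shelf vanishes outside $\mathbb D(0,150R)$, since $20^{5/3}<148$. It also vanishes near
$$
\mathcal C=\{r\ge7,\ |\theta|\le\pi/7\},
$$
since $7\sin(\pi/6-\pi/7)>\sin(\pi/6)$. On the arc $r=L$, $|\theta|\le\pi/8$, we have
$$
V_4\ge2\lambda(\operatorname{Re}z-200R)>3\lambda\ge\max\{V_1,V_2\}.
$$
Hence $V=V_4$ near the whole circle $r=L$.

Each $V_i$ is locally Lipschitz and subharmonic, except for $V_3$ on the small disc about $1$, near which $V_1>V_3$. So $V$ is locally Lipschitz and subharmonic. Its Lipschitz norm on $\mathbb D(0,3L)$ is bounded independently of $\ell$. Moreover, $\Omega=\{V<3B\}$, and the measure $\Delta V$ has mass $16\pi B$ on $\Omega$.

Set $p_\pm=20Re^{\pm i\pi/20}$ and $q=1-2R$. Then
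$$
V=0\ \text{ on }\overline{\mathbb D}(p_\pm,R),\qquad V\ge7a\ \text{ on }\overline{\mathbb D}(q,R). \tag{9}
$$
The second claim holds because $h\ge(3R)^{-3/5}\cos(\pi/10)>0.4R^{-3/5}$ on that disc.

For $0<w\le1/2$, the second profile $\tilde V$ equals $V$ outside the box
$$
\mathcal R=\{20-w\le r\le20+3w,\ |\theta|\le\pi/8\}.
$$
In $\mathcal R$ it is given by
$$
\tilde V=\max\{b_1(r)V_1,\ V_2,\ b_2(r)A(r)\psi_3(\theta)\}, \tag{10}
$$
where $b_1,b_2,\psi_3$ are the following continuous piecewise linear functions:

- $b_1$ equals $1$ outside $(20,20+3w)$ and $0$ on $[20+w,20+2w]$, and is linear in between;
- $b_2(r)=(1-|r-20|/w)_+$;
- $\psi_3$ is the tent function on $[-\pi/8,\pi/8]$ with peak $1$ at $\pi/10$.

This joins the two ridges at $r=20$ and cuts the first one just beyond. The shelf is now attached to the second ridge.

For an absolute constant $C_*$ and a.e. $t>0$,
$$
\|\tilde V-V\|_{L^2}^2\le C_*w,\qquad \int_{\{\tilde V=t\}\cap\mathcal R}\big(|\nabla V|+|\nabla\tilde V|\big)\le\frac{C_*}w. \tag{11}
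$$
Indeed, on $\mathcal R$ both profiles are $O(1)$ and their gradients are $O(1/w)$. Each term in (10) is a product of a function of $r$ and a function of $\theta$, each with a bounded number of intervals of strict monotonicity where it is positive. Its level sets therefore consist of boundedly many monotone arcs in the $(r,\theta)$-plane, and have bounded length.

We choose
$$
w=\frac{C_*}{(1-\kappa')B},\qquad\text{so that}\qquad\|\tilde V-V\|_{L^2}\le C_2B^{-1/2}, \tag{12}
$$
with $C_2$ depending only on $\kappa$.

**Lemma 7.** *Let $U\in\{V,\tilde V\}$. For each $t>0$, the set $\{U=t\}$ is a Lipschitz Jordan curve. If $\phi\in H^1(\Omega)$ and $\nabla\phi\in[0,\infty)\nabla U$ a.e., then $\nabla\phi=g(U)\nabla U$ a.e. for some Borel function $g\ge0$.*

*Proof.* Call a point *regular* if $e\cdot\nabla U\ge1$ a.e. near it, for some vector $e$. We first show that every point with $U>0$ is regular. It suffices to find a direction in which all the terms attaining the maximum increase at a positive rate.

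The functions $V_1,V_2,V_4$ have positive radial derivatives wherever they are positive. If $V_3=V>0$, then $V_3<1/2$, and the only other possible maximiser is $V_1$. The function $V_3$ increases in the direction $1-z$. So does $V_1$ when $0<V_1<1$: its derivative in that direction is $20r^{19}(\cos19\theta-r\cos20\theta)$, and
$$
r\cos20\theta<(\cos20\theta)^{19/20}\le\cos19\theta
$$
by the concavity of $\log\cos$.

In (10), the radial direction works unless $20\le r\le20+w$. In that range $b_1=b_2$, and $A\psi_3\ge\frac49A>r^{20}$ on the support of $\psi_1$. So the first term does not attain a positive maximum. The other two increase as $\theta$ moves towards $\pi/10$. Near $\theta=\pi/10$ we have $\psi_2\ge\psi_3$, so $\tilde V=V_2$ and the radial direction works again.

Next we show that $\{U=0\}$ is connected. It contains the arc $\partial\Sigma\cap\{|\theta|\ge\pi/7\}$ and the two segments $\{\theta=\pm\pi/7,\ r\ge7\}\cap\overline\Sigma$ attached to it. Every zero in $\mathcal C$ is joined to one of these segments. This is clear outside the corridor between the two ridges. For $V$, the corridor is joined to $\theta=\pi/7$ through $7\le r\le10$. For $\tilde V$, the same holds for its part $r\le20-w$, while its part $r\ge20+w$ is joined to $\theta=-\pi/7$ along $r=20+3w/2$.

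From a zero outside $\mathcal C$, follow the ray pointing away from $1$. The sets $\{V_1>0\}$ and $\{V_3>0\}\cup\{1\}$ are star-shaped about $1$. Hence the ray stays in $\{U=0\}$ until it meets $\mathcal C$ or $\partial\Sigma$. This proves connectedness.

By regularity, $\{U=t\}$ is a finite union of disjoint Lipschitz Jordan curves, and $U$ has no positive local extremum. Every component of $\{U<t\}$ therefore meets $\{U=0\}$, and every component of $\{U>t\}$ is unbounded. Both sets are thus connected, so there is exactly one curve.

Near a regular point, $z\mapsto(U(z),e^\perp\cdot z)$ is a bi-Lipschitz chart in which $\phi$ does not depend on the second variable. Thus $\phi$ is locally an absolutely continuous function of $U$. Since the level curves are connected, $\phi=\Psi(U)$ on $\{0<U<3B\}$, and we take $g=\Psi'$. On $\{U=0\}$ both gradients vanish a.e. ∎

### Step IV: an invariant separating the profiles

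Given constants $C_0,C_1,Q'$, let $\mathcal N$ consist of the restrictions to $\Omega$ of all functions $v$ with the following properties:

- $v$ solves $\nabla\cdot(f\nabla v)=s$ on a bounded smooth domain containing $\overline\Omega$, with constant boundary value at least $3B$;
- $f\ge\kappa$ and $s\ge0$ are bounded, with $\int s\le C_0B$ and $\int_{\mathbb D(0,2L)}s\le C_1$;
- $\|v-V\|_{L^2(\Omega)}\le Q'B^{-1/2}$.

Since $a^{3/2}R$ is a constant multiple of $R^{1/10}$, we can fix $R$ such that
$$
a^{3/2}R\ge8Q'\sqrt{8C_0/\kappa}. \tag{13}
$$

**Lemma 8.** *Assume (13). For any $C_1$ and all large $\ell$, there are $\rho_0>0$, numbers $\omega_0\ne\tilde\omega_0$, and a function $\omega:\mathcal N\to\mathbb R$ that is locally constant for the $L^2(\Omega)$-norm. It equals $\omega_0$ within distance $\rho_0$ of $V$, and $\tilde\omega_0$ within distance $\rho_0$ of $\tilde V$.*

*Proof.* For a path $\gamma$ from $p_+$ to $p_-$ that avoids $q$, let $\omega(\gamma)$ be the increment of $\arg(z-q)$ along it. We use two reference paths, made of radial segments and circular arcs about $0$:
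$$
\begin{aligned}
\gamma_0:&\quad p_+\to9e^{i\pi/20}\to9e^{i\pi/7}\to160Re^{i\pi/7}\to-160R\to160Re^{-i\pi/20}\to p_-,\\
\tilde\gamma_0:&\quad p_+\to(20+\tfrac32w)e^{i\pi/20}\to(20+\tfrac32w)e^{-i\pi/20}\to p_- .
\end{aligned}
$$
Each arc is the shorter one. The profile $V$ vanishes on a neighbourhood of $\gamma_0$ that does not depend on $\ell$, and $\tilde V$ vanishes on $\tilde\gamma_0$. The first path crosses the half-line $(-\infty,q)$ once, and the second does not meet it. So $\omega_0=\omega(\gamma_0)$ and $\tilde\omega_0=\omega(\tilde\gamma_0)$ differ by $2\pi$.

*Good circles.* Let $v\in\mathcal N$, put $T(t)=\min\{t_+,7a\}$, and set $e=T(v)-T(V)$. Take $L^2$-norms on $\mathbb D(0,3L)$. By (7), for large $\ell$,
$$
\|e\|\le Q'B^{-1/2},\qquad\|\nabla e\|\le\sqrt{7aC_0B/\kappa}+\|\nabla V\|\le\sqrt{8aC_0B/\kappa}.
$$
Call a circle *good* if $|e|<a$ on it. Let $(z_0,r_0)$ be one of $(p_\pm,R/2)$, $(q,R/2)$ and $(0,L)$. Some circle about $z_0$ with radius in $[r_0,2r_0]$ is good. Otherwise $a^2\le\oint(e^2+2|e||\nabla e|)$ on almost all of these circles, and integrating over the radius gives
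$$
\frac{a^2R}2\le\|e\|^2+2\|e\|\|\nabla e\|\le\frac{Q'^2}B+\frac{a^2R}4
$$
by (13). This is false for large $\ell$.

By (9) and the maximum principle, $v<a$ on $\mathbb D(p_\pm,R/2)$. Also, $v>6a$ on the good circle about $q$. Let $\Gamma$ denote the good circle about $0$.

*Admissible paths exist.* Call a path from $p_+$ to $p_-$ *admissible* if it lies in $\mathbb D(0,3L)\cap\{v<5a\}$. Let $E$ be the component of $\{v<2a\}$ containing $p_+$, and suppose that $E\subset\mathbb D(0,2L)$. The function $\phi=\min\{a,2a-v\}1_E$ equals $a$ on $\mathbb D(p_+,R/2)$. By (7), it satisfies $\|\nabla\phi\|_{L^2}^2\le aC_1/\kappa$.

Let $\zeta$ follow $\gamma_0$ from $p_+$ to $-160R$, and then the real axis to $-3L$. The translates $\zeta+y$ with $|y|<\varepsilon_0$ lie in $\{V=0\}$, for some $\varepsilon_0\in(0,1)$ independent of $\ell$. Along each of them, $\phi$ drops from $a$ to $0$. Since $\nabla\phi=0$ a.e. on $\{v<a\}$, integration over $y$ yields
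$$
\pi\varepsilon_0^2a\le|\zeta|\int_{\{V=0,\ v\ge a\}}|\nabla\phi|
\le|\zeta|\sqrt{\frac{aC_1}\kappa}\;\frac{\|v-V\|_{L^2(\Omega)}}a ,
$$
where $|\zeta|$ is the length. The right side tends to zero as $\ell\to\infty$, uniformly over $\mathcal N$. This is a contradiction.

Hence $p_+$ is joined to $\Gamma$ within $\{v<2a\}$, and by the same argument so is $p_-$. Stop both paths when they first meet $\Gamma$. Their endpoints lie in $\Gamma\cap\{V<3a\}$. This set is connected, because $V=V_4$ on $\Gamma$, and $v<4a$ on it. So an admissible path exists.

*Definition of $\omega(v)$.* Admissible paths avoid the disc bounded by the good circle about $q$. They also avoid the component of $\{v>6a\}$ containing that circle. By the maximum principle, this component leaves $\mathbb D(0,3L)$. A loop formed by two admissible paths therefore has winding number zero about $q$. We may thus set $\omega(v)=\omega(\gamma)$ for any admissible $\gamma$.

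*Stability.* Let $U\in H^1(\Omega)$ be continuous. Let $\gamma$ be a piecewise smooth path from $p_+$ to $p_-$ in $\mathbb D(0,3L)\setminus\{q\}$ on which $U<5a$. For $e=T(v)-T(U)$ and small fixed $\varepsilon$, Fubini's theorem gives
$$
\int_{|y|<\varepsilon}\max_{\gamma+y}e^2\,dy\le\|e\|^2+2|\gamma|\,\|e\|\|\nabla e\| .
$$
For fixed $\ell$, the norm $\|\nabla e\|$ is bounded over $v\in\mathcal N$, by (7). If $v$ is close enough to $U$ in $L^2$, it follows that $v<5a$ on some translate $\gamma+y$. Adding the segments between $p_\pm$ and $p_\pm+y$ gives an admissible path homotopic to $\gamma$ in $\mathbb C\setminus\{q\}$. Thus $\omega(v)=\omega(\gamma)$.

Apply this to $(V,\gamma_0)$, to $(\tilde V,\tilde\gamma_0)$, and to each $U\in\mathcal N$ with a polygonal admissible path. ∎

### Step V: placing the profiles in $\mathcal O$

We will choose a disc $\overline{\mathbb D}(x_*,2\varrho)\subset\mathcal O$ and numbers $b>0$ and $t_0\le-3b$, all independent of $R$ and $\ell$. We then change variables by
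$$
z=z_\ell+\frac\ell\varrho(x-x_*),\qquad v=\frac Bb(u-t_0). \tag{14}
$$
This maps the disc onto $\Omega$ and preserves the form of (1). The new boundary value is at least $3B$. The mass of the source on every set is multiplied by $B/b$, and all $L^2$-distances are multiplied by a common factor.

In each case below, $u_1,u_0\in H_0^1(\mathcal O)$ correspond to $V,\tilde V$ on the disc and coincide outside it.

*Case (a).* Let $s_*\in\mathcal S$ be the source to be approximated. Let $u_*=G_{s_*}(1)$ attain its minimum $m<0$ at $x_*$. For $0<\varepsilon<|m|/2$, put
$$
P(x)=m+\varepsilon+\varepsilon\frac{|x-x_*|^2}{\operatorname{diam}(\mathcal O)^2}.
$$
Choose $\varrho$ such that $P>u_*$ on $\overline{\mathbb D}(x_*,2\varrho)$, and set $b=\varepsilon\varrho^2/\operatorname{diam}(\mathcal O)^2$ and $t_0=m+\varepsilon+b$. Under (14), $P$ becomes $V_4$ outside $\Sigma$. Define $u_1=u_0=\max\{u_*,P\}$ outside the disc.

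Then $u_1$ is Lipschitz and subharmonic, and it equals $u_*$ outside the compact set $K_\varepsilon=\{u_*\le m+2\varepsilon\}$. So $s_1=\Delta u_1\in H^{-1}$ is a nonnegative measure with the same mass as $s_*$, and
$$
\|s_1-s_*\|_{TV}\le2\int_{K_\varepsilon}s_* . \tag{15}
$$
The right side tends to zero with $\varepsilon$, because $\Delta u_*>0$ forces $\{u_*=m\}$ to be a null set.

We check (8) for $u=u_0$ and $j=\nabla u_1$, in the variables (14). The integrand is nonnegative outside $\mathcal R$. For $0<t<3B$, the left half of the circle $\{V_4=t\}$ belongs to $\{\tilde V=t\}$. It has length at least $\pi\ell$, and $|\nabla\tilde V|\ge2\lambda$ on it. By Lemma 7, the coarea formula, (11) and (12), the integral in (8) is at least
$$
\int_0^{3B}g(t)\Big[2\pi(1-\kappa')B-\frac{C_*}w\Big]dt\ge0 .
$$
Lemma 6 gives $f_0\in\mathcal F$ with $G_{s_1}(f_0)$ as close to $u_0$ as we wish. We take $f_1=1$, so that $G_{s_1}(f_1)=u_1$.

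Now extend $s_1$ by zero, mollify it and add a small positive constant. This gives $s\in\mathcal S$ arbitrarily close to $s_1$ in $H^{-1}$, so $G_s(f_1)$ and $G_s(f_0)$ are arbitrarily close to $u_1$ and $u_0$. The distance $\|s-s_*\|_{L^1}$ exceeds the bound in (15) by as little as we wish.

The mass conditions of Step IV hold with $C_0=2b^{-1}\int s_*$. They hold with $C_1$ independent of $\ell$, because $V$ is uniformly Lipschitz on $\mathbb D(0,3L)$.

*Case (b).* Here $s\in\mathcal S$ is fixed. Take any disc, set $t_0=-3b$, and let $u_1=u_0=0$ outside the disc. Put $j=\nabla G_s(1)$, and let $\tilde s$ be the source in the variables (14). For $U\in\{V,\tilde V\}$, Lemma 7, the coarea formula and the divergence theorem turn the integral in (8) into
$$
\int_0^{3B}g(t)\Big[\int_{\{U<t\}}\tilde s-\kappa'\int_{\{U=t\}}|\nabla U|\Big]dt .
$$
The set $\{U<t\}$ contains the left half of $\Sigma$, so the first inner integral is at least $B\pi\varrho^2\min s/(2b)$. For a.e. $t$, the second is at most $\Delta V(\Omega)+C_*/w\le(16\pi+1)B$.

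Thus (8) holds if $b$ is small enough in terms of $\varrho$ and $\min s$. Lemma 6 gives $f_1,f_0\in\mathcal F$ whose solutions are arbitrarily close to $u_1,u_0$. The mass conditions hold with $C_0=b^{-1}\int s$ and $C_1=1$, since $\|\tilde s\|_\infty=O(\lambda/\ell)$.

*Conclusion.* In either case, put $Q'=(2Q+3)C_2$. Choose $R$ by (13), and then $\ell$ and $\rho_0$ by Lemma 8. Measure distances in the variables (14), and write $d=C_2B^{-1/2}$. Make both approximation errors smaller than $\min\{\rho_0,d\}/2$. By (12), $D(f_1)\le2d$, so $\eta=(2Q+1)d$ exceeds $QD(f_1)$.

If $D(f)<\eta$, the transformed solution $v_f$ lies in $\mathcal N$. By (5) and Lemma 8, $f\mapsto\omega(v_f)$ is locally constant on $\{D<\eta\}$, so it equals $\omega_0$ on $\mathcal T$. Hence $\|v_f-\tilde V\|_{L^2(\Omega)}\ge\rho_0$, and so $D(f)\ge\rho_0/2$, for all $f\in\mathcal T$. This is a $Q$-barrier. Letting $\varepsilon\to0$ in (15) gives the density in (a). ∎

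## Appendix B. Proofs of Theorems 1 and 5

We adapt the bottleneck method used in [10] to prescribed starting points. For other examples in which tempering is slow, see [20].

### Step I: a uniform law of large numbers

We claim that, almost surely,
$$
\sup_{f\in\mathcal A}\left|\frac{l_n(f_0)-l_n(f)}n-\frac{D(f)^2}{2\sigma^2|\mathcal O|}\right|\to0. \tag{16}
$$
By Talenti's comparison theorem [21], the solution with zero boundary values on a planar domain $E$ is bounded by $|E|\,\|s\|_\infty/(4\pi\kappa)$, whatever the upper bound on $f$. In particular, the functions $u=G(f)$, $f\in\mathcal A$, are uniformly bounded.

On a disc $\mathbb D_r\subset\mathcal O$ of radius $r$, the same bound and the maximum principle give
$$
\operatorname{osc}_{\mathbb D_r}u\le\operatorname{osc}_{\partial\mathbb D_r}u+Cr^2 .
$$
For concentric discs, the Cauchy–Schwarz inequality gives
$$
\int_t^{\sqrt t}\big(\operatorname{osc}_{\partial\mathbb D_r}u\big)^2\,\frac{dr}r\le2\pi\|\nabla u\|_{L^2}^2\le C .
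$$
Hence $\operatorname{osc}_{\mathbb D_t}u\lesssim|\log t|^{-1/2}$, and $G(\mathcal A)$ is equicontinuous on compact subsets of $\mathcal O$. By the Arzelà–Ascoli theorem and uniform boundedness, the functions $(x,y)\mapsto(y-G(f)(x))^2$ have finite $L^1$-bracketing numbers under the law of $(X_1,Y_1)$. The bracketing Glivenko–Cantelli theorem [22, Theorem 19.4] gives (16).

### Step II: the likelihood barrier

Take a $5$-barrier from Theorem 4, using (a) for Theorem 1 and (b) for Theorem 5. We identify $F\in C(\overline{\mathcal O})$ with $\Phi\circ F$, and write $F_1=\Phi^{-1}\circ f_1$ and $d=D(f_1)>0$. Since $\nabla G(f_0)$ is bounded, the first inequality in (5) gives $\rho>0$ such that
$$
\|f-f_0\|_{L^2}\ge\rho\qquad\text{for all }f\in\mathcal T .
$$
By (5), choose $\varepsilon>0$ such that $|D(F)-D(F')|\le d$ whenever $\|F-F'\|_\infty\le2\varepsilon$. The ball $\|F-F_1\|_\infty\le\varepsilon$ then lies in $\mathcal T\cap\{D\le2d\}$.

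Put $e_0=d^2/(2\sigma^2|\mathcal O|)$ and $U_n(F)=l_n(f_0)-l_n(\Phi\circ F)-9ne_0$. By (16), almost surely for all large $n$,
$$
U_n\ge-10ne_0\ \text{ everywhere},\qquad U_n\le-4ne_0\ \text{ on }\{D\le2d\},\qquad U_n>0\ \text{ on }\{D\ge4d\}. \tag{17}
$$
If $U_n(F)\le0$ and $\|F'-F\|_\infty\le2\varepsilon$, the segment from $F$ to $F'$ lies in $\{D<5d\}$. Therefore
$$
U_n(F)\le0,\ \ \|F'-F\|_\infty\le2\varepsilon\quad\Longrightarrow\quad 1_{\mathcal T}(F')=1_{\mathcal T}(F). \tag{18}
$$
Finally, (3) and Gaussian concentration give $c_1>0$ such that
$$
\Pi_n(\|F\|_\infty>t)\le2e^{-c_1N_nt^2},\qquad t>0. \tag{19}
$$

### Step III: proof of Theorem 1(i)

Here $F_1=0$. Call a run of length $H$ *calm* if $\|\vartheta_0\|_\infty\le\varepsilon$ and all its innovations satisfy $\sqrt{2\delta_n}\|\xi\|_\infty\le\varepsilon$. With $r=\sqrt{1-2\delta_n}$, induction shows that $(1-r)\|\vartheta_k\|_\infty\le\varepsilon$ throughout a calm run. All its steps thus have size at most $2\varepsilon$. By (18), it can leave $\mathcal T$ only after visiting $\{U_n>0\}$.

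The measure $\mu=e^{-U_n}\Pi_n$ is invariant for the pCN kernel $P$, and $\mu(U_n>0)\le1$. By (17), $\Pi_n\le e^{-4ne_0}\mu$ on the ball $\|F\|_\infty\le\varepsilon$. Hence, for every $k$,
$$
\int_{\|F\|_\infty\le\varepsilon}P^k(F,\{U_n>0\})\,\Pi_n(dF)\le e^{-4ne_0}. \tag{20}
$$
This handles the start $\vartheta_0\sim\Pi_n$.

If $\vartheta_0=0$, split according to the time of the first accepted proposal. A proposal from $0$ has the law of $\sqrt{2\delta_n}\,\xi$. Its density with respect to $\Pi_n$ is at most $(2\delta_n)^{-J_n/2}=e^{o(n)}$, so (20) applies with this extra factor.

In both cases, the probability of being outside $\mathcal T$ at some time $k\le H$ is at most
$$
2e^{-c_1\varepsilon^2N_n}+2He^{-c_1\varepsilon^2N_n/(2\delta_n)}+H^2e^{-3ne_0}.
$$
Taking $H=\lfloor e^{c\min\{n,N_n/\delta_n\}}\rfloor$ with $c$ small proves (i).

### Step IV: proof of Theorem 1(ii)

Put $\pi_n=2e^{-c_1\varepsilon^2N_n}$. Outside an event of probability $M(H+1)\pi_n$, all initial particles and all innovations $\xi$ have sup-norm at most $\varepsilon$. Because the step sizes are nonincreasing, the induction of Step III then applies along each ancestral line. It remains to bound the probability that some particle enters $\{U_n>0\}$.

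Let $\mathcal E_k$ be the event that no particle has done so at stages $0,\dots,k-1$. Define
$$
\nu_k(A)=E\Big[1_{\mathcal E_k}\sum_{i=1}^M1_A(\vartheta_k^i)\Big].
$$
We claim that $\nu_k\le Me^{-\beta_kU_n}\Pi_n$. This holds for $k=0$. On $\mathcal E_k$, the weights at stage $k$ may be written as
$$
w_i=e^{-(\beta_k-\beta_{k-1})U_n(\vartheta_{k-1}^i)}\ge1 .
$$
Particle $i$ therefore has $Mw_i/\sum_jw_j\le w_i$ copies on average. Since $\mathcal E_k\subset\mathcal E_{k-1}$, the induction hypothesis bounds the expected counting measure after resampling, on $\mathcal E_k$, by $Me^{-\beta_kU_n}\Pi_n$. The pCN move preserves this measure, which proves the claim.

By (17) and (19), $\nu_k(U_n>0)\le M\Pi_n(U_n>0)\le M\pi_n$. Summing over $k$, the probability that any particle is outside $\mathcal T$ is at most $2M(H+1)\pi_n$. This proves (ii). ∎

### Step V: proof of Theorem 5

Let $K$ contain the supports of $f_0-1$ and $f_1-1$. Small sup-norm balls about $F_1$ and $F_0$ lie in $\mathcal T$ and in its complement, respectively, and $D\le2d$ on both. By (4) and (17), both $\mathcal T$ and its complement have $\mu$-measure at least $e^{3ne_0}$. Let $A$ be the one with the smaller measure.

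By (18), a pCN move from $F\in A$ to $A^c$ requires one of three events:
$$
U_n(F)>0,\qquad 2\delta_n\|F\|_\infty>\varepsilon,\qquad \sqrt{2\delta_n}\|\xi\|_\infty>\varepsilon .
$$
Using (17) and (19),
$$
\frac1{\mu(A)}\int_AP(F,A^c)\,\mu(dF)
\le e^{-3ne_0}\Big(1+2e^{10ne_0-c_1\varepsilon^2N_n/(4\delta_n^2)}\Big)+2e^{-c_1\varepsilon^2N_n/(2\delta_n)} .
$$
Since $\delta_n=O(N_n/n)$, we have $N_n/\delta_n\gtrsim n$ and $N_n/\delta_n^2\gg n$. The right side is therefore exponentially small in $n$. Inserting $1_A$ in the variational formula for the spectral gap bounds the gap by twice this quantity. ∎
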